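# Learning Proposals with Stop-Gradient Resampling Can Collapse a Particle Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Stop-gradient resampling lets automatic differentiation compute consistent score estimates with a particle filter. It also returns a gradient for the proposal, whose value for learning was left open. We show that following this gradient can turn an accurate filter into a degenerate one. We consider a fixed model, multinomial resampling at every step, and separate proposal parameters for each step. In a model with $T$ steps and Cauchy location proposals, the variational gap with $N$ particles is $O(T/N)$ before training. For every $N$ above an absolute constant, stochastic gradient ascent with Robbins–Monro steps almost surely raises it to at least $\frac13\log N-O(1)$ per step, on all but the last $O(\log\log N)$ steps. For scalar linear Gaussian models with learned offsets to the bootstrap proposal, we find a sharp threshold in the limit of many particles. Above it, for data drawn from the model, the trained likelihood estimator has asymptotic relative variance $\kappa^{T+o(T)}$ with an explicit $\kappa>1$, against $O(T)$ before training. A standard benchmark has $\kappa\approx1.625$. In the same limit, exponential variance also occurs for a family that contains the exact posterior.

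## 1 Introduction

The proposal of a particle filter is often learned by differentiating its log-likelihood estimate (Le et al., 2018; Maddison et al., 2017; Naesseth et al., 2018). The usual implementation ignores the dependence of resampling on the parameters, which causes a persistent bias (Corenflos et al., 2021). Ścibior and Wood (2021) removed this bias for model parameters with a stop-gradient correction that preserves the forward pass.

For proposal parameters, their correction gives an expression close to the gradient of the importance weighted bound (Burda et al., 2016). They expected it to carry a learning signal, obtained inconclusive experiments, and left the matter open. The expression is consistent, in the sense that its mean vanishes as $N\to\infty$, as the gradient of the bound does. However, both are of order $1/N$, so consistency says nothing about where training leads.

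In this work we show that the guarantees for model learning cannot be extended to proposal learning in general. In our examples, training tries to cancel the small bias of certain smoothing estimates. It cancels the bias caused by one step by making the previous proposal worse, and that proposal then causes a larger bias of its own. Theorem 1 follows this process at finite $N$, for the stochastic algorithm itself, in a constructed model. Once $T$ exceeds a multiple of $\log\log N$, the variational gap after training is at least of order $T\log N$, so it grows with the number of particles.

Additionally, in Section 4 we take $N\to\infty$ and determine the exact exponential rate of the same effect in the linear Gaussian model. We also show that including the posterior in the proposal family does not prevent it. All of these results concern multinomial resampling at every step and separate parameters for each step.

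## 2 Preliminaries

### 2.1 Particle filters

We fix a model and observations $y_{1:T}$, and write $Z=p(y_{1:T})$ and $\pi=p(x_{1:T}\mid y_{1:T})$. The integral of $f$ under a measure $\mu$ is $\mu(f)$. At time $t$, each particle independently draws a parent $a_t^i$ with probabilities $\bar w_{t-1}^{1:N}$ and then a state $x_t^i\sim q_\phi(\cdot\mid x_{t-1}^{a_t^i})$. There are no parents at time 1. The weights and the likelihood estimate are

$$
w_t^i=\frac1N\frac{p(x_t^i,y_t\mid x_{t-1}^{a_t^i})}{q_\phi(x_t^i\mid x_{t-1}^{a_t^i})},\qquad W_t=\sum_iw_t^i,\qquad \bar w_t^i=\frac{w_t^i}{W_t},\qquad \hat Z=\prod_tW_t .
$$

We write $\tilde x_{1:t}^i$ for the ancestral lineage of particle $i$ and $\mathcal F_t$ for the history up to time $t$. The variational gap is

$$
\operatorname{Gap}_N(\phi)=\log Z-\mathbb E\log\hat Z\ge0 .
$$

The positive constants $c$ and $C$ may change between occurrences.

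### 2.2 The proposal gradient

Suppose that the proposal is reparameterized, so that a lineage is a function $\tilde h_\phi(\epsilon_{1:T})$ of the noise along it. Stop-gradient resampling multiplies each resampled weight by $\bar w/\bot(\bar w)$, where $\bar w$ is the weight of the parent and $\bot$ blocks differentiation. Ścibior and Wood (2021, Section 4.1) show that differentiating $\log\hat Z$ then gives

$$
\hat g=\sum_i\bar w_T^i\,\psi(\tilde x^i_{1:T}),\qquad 
\psi(\tilde h_\phi(\epsilon))=\nabla_\phi\log\frac{p(\tilde h_\phi(\epsilon),y_{1:T})}{q_\phi(\tilde h_\phi(\epsilon))}. \tag{1}
$$

We take (1) as the definition and put $G^N(\phi)=\mathbb E\hat g$. By *training* we mean the iteration

$$
\phi^{(n+1)}=\phi^{(n)}+\gamma_n\hat g^{(n)},\qquad \sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n^2<\infty, \tag{2}
$$

with deterministic steps $\gamma_n>0$ and a fresh run of the filter at each iteration.

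## 3 Method

### 3.1 Constructing the model

Our model has independent states, each observed with a delay of one step. It has two parameters, $\lambda>0$ and $K\ge1$. Let $\pi_t$ be the standard Cauchy density for $t<T$, and let $\pi_T$ be the centered Cauchy density with scale $1/K$. Put

$$
s(x)=\frac{2x}{1+x^2},\qquad \beta(x)=e^{\lambda s(x)} .
$$

The priors are $p(x_t)\propto\pi_t(x_t)/\beta(x_t)$ for $t<T$ and $p(x_T)=\pi_T(x_T)$. The first observation is uninformative. For $t\ge2$ the observation is binary, with

$$
p(y_t=1\mid x_{t-1})=e^{-\lambda}\beta(x_{t-1}),
$$

and we observe $y_t=1$. The posterior is therefore $\prod_t\pi_t$.

The proposal is $x_t=b_t+\epsilon_t$ with standard Cauchy noise, and $\phi=b_{1:T}$. At $b=0$ it equals the posterior at every step except the last, where it is too wide by the factor $K$.

### 3.2 Training with finitely many particles

**Theorem 1.** *Take $\lambda=1/20$. There are absolute constants $K,N_0,c,C$ such that the following holds whenever $N\ge N_0$ and*

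$$
T_N:=T-1-\lceil\log_2\log_2N\rceil\ge1 .
$$

*The untrained filter has $\operatorname{Gap}_N(0)\le CT/N$. Under (2), from any initial point, almost surely all sufficiently late iterates $b$ satisfy*

$$
\operatorname{Gap}_N(b)\ \ge\ T_N\left(\tfrac13\log N-C\right).
$$

*For these iterates and every $t\le T_N$, we also have*

$$
cN^{2/3}\le|b_t|\le C(N\log N)^{2/3},\qquad \mathbb E\sum_i(\bar w_t^i)^2\ge c,
$$

*where the expectation is over a run of the filter at $b$.*

The last inequality says that the expected reciprocal of the effective sample size does not decrease to zero with $N$. Training thus uses up whatever particles it is given.

The mechanism is visible in a single inequality. Let $X_t=\int\pi_t^2/q_t$, which equals $1+b_t^2/2$ for $t<T$. We prove that

$$
G_t^N\ \ge\ \frac1N\Big(cX_{t+1}-C\sqrt{X_t}\Big)\qquad\text{if }t<T\text{ and }X_t,X_{t+1}\le N .
$$

The first term arises because normalizing the weights at time $t+1$ gives too little credit to parents with large $\beta$. The second bounds the pull of $b_t$ toward zero. The two cannot balance until $X_t$ is of order $X_{t+1}^2$, so a constant mismatch at time $T$ grows to $N$ within about $\log_2\log_2N$ steps.

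The failure is not caused by noisy gradients. We have $|\hat g_t|\le1$ for $t<T$, and the proof is unchanged if each update averages any number of runs. All derivations and proofs are in the supplementary materials.

## 4 Extensions

### 4.1 Taking many particles

Define

$$
\omega_t=\frac{\pi(x_{1:t})}{p(x_{1:t-1}\mid y_{1:t-1})\,q_\phi(x_t\mid x_{t-1})},\qquad\chi_t=\pi(\omega_t).
$$

By the Markov property, $\omega_t$ depends only on $(x_{t-1},x_t)$. For the two models below and fixed $T$, we show in Section A.4 that

$$
N\operatorname{Var}(\hat Z/Z)\to\mathcal V(\phi):=\sum_t(\chi_t-1),\qquad 
NG^N(\phi)\to G(\phi):=-\sum_t\pi(\omega_t\psi), \tag{3}
$$

locally uniformly in $\phi$. The second limit describes training with many particles, and the first measures its outcome.

### 4.2 Linear Gaussian state space model

Let $0<\rho<1$, $\tau>0$ and $x_0=0$, and consider

$$
x_t\sim\mathcal N(\rho x_{t-1},1),\qquad y_t\sim\mathcal N(x_t,\tau^2).
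$$

The proposal is $x_t=\rho x_{t-1}+b_t+\epsilon_t$ with standard normal noise, so $b=0$ gives the bootstrap filter. Each $\chi_t$ depends on $b_t$ alone, and $\mathcal V$ is minimized by solving $\chi_t'(b_t)=0$. The equation $G(b)=0$ turns out to be

$$
\chi_T'(b_T)=0,\qquad\chi_{t-1}'(b_{t-1})=2\rho\, b_t\,\chi_t(b_t). \tag{4}
$$

To describe its solution, let $v$ and $J$ be the positive solutions of

$$
\frac1v=\frac1{\tau^2}+\frac1{1+\rho^2v},\qquad J=\rho^2\frac{\tau^{-2}+J}{1+\tau^{-2}+J},
\qquad\text{and set}\qquad\kappa=\rho+\frac{J}{\rho(1+2vJ)} .
$$

**Theorem 2.** *For every observation sequence, $G$ has exactly one zero $b^*$, and every solution of $\dot b=G(b)$ converges to it. Every closed ball centered at $b^*$ contains zeros of $G^N$ for large $N$, and these converge to $b^*$.*

*If the observations are drawn from the model, then $\mathbb E\,\mathcal V(0)\le CT$. Moreover, as $T\to\infty$:*

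1. *if $\kappa>1$, then $T^{-1}\log\mathcal V(b^*)\to\log\kappa$ in probability;*
2. *if $\kappa<1$, then $\mathcal V(b^*)\le T^C$ with probability tending to one.*

*Here $C$ depends only on $\rho$ and $\tau$.*

Since $\kappa\to2\rho$ as $\tau\to0$, every $\rho>1/2$ is in the first case once the observations are precise enough. Ścibior and Wood use the benchmark of Le et al. (2018) for model learning. It has $\rho=0.9$ and $\tau^2=0.1$, which gives $v\approx0.0915$, $J\approx0.741$ and $\kappa\approx1.625$. In this model, learning the offsets brings back the exponential dependence on $T$ that resampling is meant to remove.

### 4.3 Learning location and scale

Neither family above contains the full posterior. We now take the model of Section 3.1 with $K=1$ and $\lambda=2$, and the proposal $x_t=b_t+\sigma_t\epsilon_t$ with standard Cauchy noise and parameters $(b_t,\log\sigma_t)$. Let $I_0$ and $I_1$ be the modified Bessel functions.

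**Theorem 3.** *In this model, the proposal with $b_t=0$ and $\sigma_t=1$ is the exact posterior. It minimizes $\mathcal V$, with value $(T-1)(I_0(2)^2-1)$. The field $G$ has exactly one zero $\phi^*$, and for $T\ge2$,*

$$
c\,\kappa_0^T\le\mathcal V(\phi^*)\le C\kappa_0^T,\qquad\kappa_0=\frac{2I_1(2)}{I_0(2)}\approx1.396,
$$

*with absolute constants $c$ and $C$.*

### 4.4 Using the marginal particle filter

Ścibior and Wood also give a stop-gradient version of the marginal particle filter, whose cost is quadratic in $N$. In the model of Theorem 1, its proposal gradient is exactly unbiased for the gradient of its own variational bound (Section A.3). The two filters can thus differ in the mean direction of proposal learning, in addition to the variance of their score estimates.

## 5 Related Work

The estimator (1) and the question we study are due to Ścibior and Wood (2021). For model parameters their construction recovers the score estimator of Poyiadjis et al. (2011). Arya et al. (2022) derive it from stochastic derivatives, Tan et al. (2024) place it in a family that trades bias for variance, and Brady et al. (2025) implement it in a general library. We know of no earlier analysis of the equilibria of its proposal gradient.

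Earlier negative results concern other mechanisms. Corenflos et al. (2021) show that dropping resampling terms gives inconsistent model gradients, and the stop-gradient correction repairs this. Rainforth et al. (2018) and Le et al. (2018) show that more particles lower the signal-to-noise ratio of proposal gradients. That effect can be offset by averaging, whereas ours cannot. Closest in spirit is the circular pathology of McNamara et al. (2024), in which self-normalized wake-phase updates favor degenerate proposals. It involves a different estimator and no propagation through time. Other approaches to proposal learning change the forward pass, through marginalization (Lai et al., 2022) or relaxed resampling (Cumlin and Chatterjee, 2026), and our examples do not apply to them.

Several of our tools are standard. The limits (3) are instances of the first-order variance and bias expansions for particle filters (Del Moral, 2004; Del Moral et al., 2007), which we rederive to cover unbounded weights. Lemma 2 uses the second-moment bound on the bias of importance sampling, as in Agapiou et al. (2017). The circular representation of Cauchy distributions is classical (McCullagh, 1996).

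## 6 Discussion

A differentiation rule can give consistent model gradients and still make an accurate proposal far worse. This supports using a separate objective for the proposal, an option that Ścibior and Wood discuss. Their results on model gradients are unaffected.

Our results have limits. Theorem 1 describes the eventual behavior of training and gives no bound on the number of iterations. Theorems 2 and 3 take $N\to\infty$ before $T\to\infty$. We have not treated parameters shared across time, adaptive or systematic resampling, or Gaussian proposals whose slopes and variances are also learned.

---

# Supplementary Materials

## A Detailed derivations

In Sections A.1–A.3 we take $\lambda=1/20$. All constants there are absolute, and in particular independent of $K$.

### A.1 Importance sampling with Cauchy distributions

In this subsection $\pi$ is standard Cauchy, $q$ is Cauchy with location $b$ and scale $\sigma$, and $r=\pi/q$. Substitute $x=\tan(\theta/2)$. Then $\theta$ is uniform on the circle under $\pi$, $s(x)=\sin\theta$, and

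$$
r=\frac{\sigma^2+(x-b)^2}{\sigma(1+x^2)}=X+X'\cos\theta+X''\sin\theta, \tag{5}
$$

where

$$
X=\frac{\sigma^2+b^2+1}{2\sigma},\qquad X'=\frac{\sigma^2+b^2-1}{2\sigma},\qquad X''=-\frac b\sigma,\qquad X'^2+X''^2=X^2-1 .
$$

Thus $r=X+\sqrt{X^2-1}\,\zeta$, with $\zeta=\cos(\theta-\theta_0)$ for some $\theta_0$. In particular $q(r^2)=\pi(r)=X$ and $r\le2X$.

Exchanging the roles of $\pi$ and $q$ replaces $(b,\sigma)$ by $(-b/\sigma,1/\sigma)$, which preserves $X$. Hence under $q$ we can write

$$
1/r=\Lambda^{-1}\cos^2\Theta+\Lambda\sin^2\Theta,\qquad\Lambda=X+\sqrt{X^2-1}\in[X,2X],
$$

where $\Theta$ is $U$ times a right angle and $U$ is uniform on $[0,1]$. Since $U\le\sin\Theta\le2U$ and $1/r\ge\Lambda^{-1}$,

$$
\tfrac13(X^{-1}+XU^2)\le1/r\le8(X^{-1}+XU^2). \tag{6}
$$

Below, $x^1,\dots,x^N$ are independent draws from $q$ with $N\ge2$, and superscripts denote evaluation at these draws.

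**Lemma 1.** *Let $S=\mathbb E\sum_i(r^i/\sum_jr^j)^2$. Then*

$$
S\ge c\min(1,X/N),\qquad\mathbb E\log\Big(\frac1N\sum_ir^i\Big)\le C-\log\frac XN,\qquad q(r^{1/2})\le\frac{C\log(2X)}{\sqrt X}.
$$

*Proof.* If $X\le N$, Jensen's inequality conditional on $r^1$ gives

$$
S\ge N\,\mathbb E\frac{(r^1)^2}{(r^1+N-1)^2}\ge\frac X{9N}.
$$

If $X>N$, consider the event that $U^1\le1/N$ and all other $U^j$ exceed $1/N$. It has probability at least $1/(eN)$. On this event, (6) gives $r^1\ge N^2/(16X)$, and the conditional mean of $\sum_{j>1}r^j$ is at most $3N^2/X$. Jensen's inequality gives $S\ge e^{-1}49^{-2}$.

Next, (6) gives $N^{-1}\sum_ir^i\le(3N/X)R$, where $R=\sum_i(NU^i)^{-2}$. Separating the terms with $U^i\le1/N$, and using subadditivity and concavity of the fourth root,

$$
\mathbb ER^{1/4}\le N\int_0^{1/N}(Nu)^{-1/2}du+\Big(N\int_{1/N}^1(Nu)^{-2}du\Big)^{1/4}\le3 .
$$

Hence $\mathbb E\log R\le4\log3$, which proves the second bound. The third follows from $q(r^{1/2})\le\sqrt{3/X}\int_0^1(X^{-2}+u^2)^{-1/2}du$. ∎

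**Lemma 2.** *Let $\sigma=1$. Fix $m^1,\dots,m^N\in[e^{-\lambda},e^\lambda]$, put $\hat w^i=m^ir^i/\sum_jm^jr^j$, and define*

$$
B=\mathbb E\sum_i\hat w^is^i,\qquad V=\frac12\,\mathbb E\sum_{i,j}\hat w^i\hat w^j(s^i-s^j)^2 .
$$

*Then*

$$
|B|\le CX^{-1/2}\min(1,X/N),\qquad V\ge c\min(1,N/X)^2 .
$$

*If $X\ge4N$, then also $\operatorname{sgn}(b)B\ge cX^{-1/2}$ and $V\le CN^2X^{-2}\log^2X$.*

*Proof.* If $b=0$ then $B=0$. Otherwise $b^2=2(X-1)$ gives $\sin\theta_0=-\operatorname{sgn}(b)\sqrt{2/(X+1)}$. Reflection about $\theta_0$ preserves $\pi$ and $r$, and hence $q$. Reflecting all samples shows that

$$
B=\sin\theta_0\ \mathbb E\sum_i\hat w^i\zeta^i. \tag{7}
$$

Write the sum in (7) as $A_1/A_0$, where $A_1=\sum m^ir^i\zeta^i/\sum m^i$ and $A_0=\sum m^ir^i/\sum m^i$. These have means $0$ and $1$, and variances at most $e^{2\lambda}X/N$. We have $|A_1/A_0|\le1$ and

$$
A_1/A_0=A_1+A_1(1-A_0)+(A_1/A_0)(1-A_0)^2 .
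$$

Therefore $|\mathbb E(A_1/A_0)|\le\min(1,2e^{2\lambda}X/N)$, which bounds $|B|$.

Changing measure in two coordinates shows that $V$ is within a factor $e^{4\lambda}$ of

$$
\binom N2\,\mathbb E\frac{(s^1-s^2)^2}{(\sum_jr^j)^2},\qquad x^1,x^2\sim\pi,\quad x^3,\dots,x^N\sim q. \tag{8}
$$

Here $\mathbb E(s^1-s^2)^2=1$ and $r^1+r^2\le4X$. By Jensen's inequality in the other samples, (8) is at least $\binom N2(4X+N)^{-2}$.

Now let $X\ge4N$. We have $0\le1+\zeta\le r/\sqrt{X^2-1}\le2r/X$. Thus $\mathbb E\sum\hat w^i(1+\zeta^i)\le2N/X\le1/2$, and (7) gives the bound on $\operatorname{sgn}(b)B$.

The squared distance from a point of the unit circle to the point opposite $\theta_0$ is $2(1+\zeta)$. Consequently

$$
(s^1-s^2)^2\le4(2+\zeta^1+\zeta^2)\le8(r^1+r^2)/X .
$$

Using $r^1+r^2\ge2\sqrt{r^1r^2}$, we bound (8) by $2N^2X^{-1}\pi(r^{-1/2})^2$. Since $\pi(r^{-1/2})=q(r^{1/2})$, Lemma 1 finishes the proof. ∎

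### A.2 Survival probabilities

We return to the model of Section 3.1. Put $\beta_t=\beta$ for $1\le t<T$ and $\beta_0=\beta_T=1$. Let $r_t=\pi_t/q_t$, and let $X_t$ and $S_t$ be the associated quantities from Section A.1. At time $T$ we first multiply the state by $K$, which gives

$$
X_T=\frac{1+K^2+K^2b_T^2}{2K}\ge\frac K2\qquad\text{for every }b_T .
$$

Multiplying the weights at each time by a constant changes neither $\hat g$ nor $\hat Z/Z$. We may therefore assume that $Z=1$ and

$$
w_t^i=\frac{m_t^i\,r_t(x_t^i)}{N\beta_t(x_t^i)},\qquad m_t^i=\beta_{t-1}(x_{t-1}^{a_t^i}). \tag{9}
$$

We call $m_t^i\in[e^{-\lambda},e^\lambda]$ the *mark* of the particle. Given $\mathcal F_t$, the next marks are independent draws from

$$
\nu_t=\sum_i\bar w_t^i\,\delta_{\beta_t(x_t^i)},
$$

and they are independent of the next states. Let $M_t$ be the mean of $\nu_t$, with $M_0=M_T=1$.

Draw an index $\iota_T$ from $\bar w_T^{1:N}$ and trace it back by $\iota_{t-1}=a_t^{\iota_t}$. Define $\Gamma_T=1$ and, recursively,

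$$
h_t(m^{1:N})=\mathbb E\big[\bar w_t^1\,\Gamma_t(\beta_t(x_t^1),\nu_t)\big],\qquad
\Gamma_{t-1}(m,\nu)=N\int h_t(m,m^{2:N})\,\nu^{\otimes(N-1)}(dm^{2:N}).
$$

The expectation is over $x_t^{1:N}$, with the marks held at $m^{1:N}$. Backward induction, summing over the $N$ exchangeable children, gives

$$
\mathbb P(\iota_t=i\mid\mathcal F_t)=\bar w_t^i\,\Gamma_t(\beta_t(x_t^i),\nu_t),\qquad\int\Gamma_t(m,\nu)\,\nu(dm)=1. \tag{10}
$$

The second identity holds for every probability measure $\nu$ on $[e^{-\lambda},e^\lambda]$. The next lemma shows that survival increases less than proportionally with the mark, whatever happens at later times.

**Lemma 3.** *For all $N\ge2$, $b$, $t<T$, $m$ and $\nu$,*

$$
-C\le\frac{\partial}{\partial\log m}\,\frac{\Gamma_t(m,\nu)}m\le-c\,S_{t+1}.
$$

*Proof.* Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. We first show by backward induction that

$$
e^{-2\lambda}\le\Gamma_t\le e^{2\lambda},\qquad|\log\Gamma_t(m,\nu)-\log\Gamma_t(m,\nu')|\le\tfrac12\|\nu-\nu'\|. \tag{11}
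$$

This is clear at time $T$. Assume it at time $t$. Let $\Xi$ be the integrand defining $h_t$, and let $\partial_j=\partial/\partial\log m^j$. The function $\Xi$ is smooth in the marks, because $\Gamma_t(m,\nu_t)$ is a polynomial in the weights of $\nu_t$. We have

$$
\partial_j\log\bar w_t^1=\mathbf 1_{j=1}-\bar w_t^j,\qquad\partial_j\nu_t=\bar w_t^j\big(\delta_{\beta_t(x_t^j)}-\nu_t\big).
$$

By (11),

$$
-\tfrac32\bar w_t^j\le\partial_j\log\Xi-\mathbf 1_{j=1}\le-\tfrac12\bar w_t^j. \tag{12}
$$

Taking $j=1$ shows that $\log\Gamma_{t-1}$ is 1-Lipschitz in $\log m$. Together with the normalization in (10), this gives the first part of (11) at time $t-1$.

Setting all marks to one changes each normalized weight by a factor at most $e^{2\lambda}$ and makes the weights exchangeable. For $j\ne1$, (12) therefore gives

$$
|\partial_jh_t|\le\tfrac32e^{2\lambda}\,\mathbb E[\bar w_t^1\bar w_t^j]\le\frac{3e^{6\lambda}}{2N(N-1)} .
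$$

Each $\log m^j$ ranges over an interval of length $2\lambda$. Replacing $\nu$ by $\nu'$ in the $N-1$ coordinates one at a time, we obtain

$$
|\Gamma_{t-1}(m,\nu)-\Gamma_{t-1}(m,\nu')|\le3\lambda e^{6\lambda}\|\nu-\nu'\|.
$$

The logarithm then has Lipschitz constant at most $3\lambda e^{8\lambda}<1/2$, which completes the induction.

Finally, (12) with $j=1$ places $-\partial_1(h_t/m^1)$ between two constant multiples of $\mathbb E(\bar w_t^1)^2$. By (9), $\bar w_t^1$ is within a factor $e^{4\lambda}$ of $r_t^1/\sum_jr_t^j$. Thus $N\mathbb E(\bar w_t^1)^2$ lies between $cS_t$ and $C$ for all marks. Integrating over $m^{2:N}$ proves the claim at time $t-1$. ∎

### A.3 The mean gradient and the gap

Fix $t<T$. Since $q_t(b_t+\epsilon)$ does not depend on $b_t$, we have $\psi_t=-s(x_t)$ and $G_t^N=-\mathbb E\,s(x_t^{\iota_t})$. Set

$$
\hat w^i=\frac{\bar w_t^i\,\beta(x_t^i)}{M_t},\qquad D^i=M_t\,\frac{\Gamma_t(\beta(x_t^i),\nu_t)}{\beta(x_t^i)} .
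$$

By (9), the $\hat w^i$ are the weights of Lemma 2. By (10), $\sum_i\hat w^iD^i=1$ and

$$
\mathbb E[s(x_t^{\iota_t})\mid\mathcal F_t]=\sum_i\hat w^iD^is^i=\sum_i\hat w^is^i+\frac12\sum_{i,j}\hat w^i\hat w^j(D^i-D^j)(s^i-s^j).
$$

Because $\log\beta=\lambda s$, Lemma 3 gives

$$
-\mathbb EB+cS_{t+1}\,\mathbb EV\le G_t^N\le-\mathbb EB+C\,\mathbb EV, \tag{13}
$$

where the remaining expectations are over the marks at time $t$.

Let $\Phi(X)=\sqrt X\max(1,X/N)$, and note that

$$
X^{-1/2}\min(1,X/N)=N^{-1}\min(1,N/X)^2\,\Phi(X).
$$

Inserting Lemmas 1 and 2 in (13), we find absolute constants $C_1>0$ and $0<\alpha\le1$ with

$$
G_t^N\ge\frac{C_1}N\min(1,N/X_t)^2\,\big[2\alpha\min(N,X_{t+1})-\Phi(X_t)\big]. \tag{14}
$$

For $X_t\ge4N$, they also give $\operatorname{sgn}(b_t)G_t^N\le-cX_t^{-1/2}+CN^2X_t^{-2}\log^2X_t$. Hence, for an absolute constant $C_2$,

$$
\operatorname{sgn}(b_t)\,G_t^N\le-cX_t^{-1/2}\qquad\text{whenever }X_t\ge C_2(N\log N)^{4/3}. \tag{15}
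$$

For the gap, define

$$
Y_t=\frac{W_tM_t}{M_{t-1}}=\frac1{NM_{t-1}}\sum_im_t^i\,r_t(x_t^i).
$$

Then $\hat Z=\prod_tY_t$ and $\mathbb E[Y_t\mid\mathcal F_{t-1}]=1$. Jensen's inequality and Lemma 1 yield

$$
\operatorname{Gap}_N=\sum_t\mathbb E[-\log Y_t],\qquad\mathbb E[-\log Y_t]\ge\max\{0,\ \log(X_t/N)-C\}. \tag{16}
$$

We can also verify the claim in Section 4.4. The stop-gradient marginal filter uses the weights

$$
w_t^j=\frac1N\frac{\sum_i\bar w_{t-1}^i\,p(x_t^j,y_t\mid x_{t-1}^i)}{\sum_i\bot(\bar w_{t-1}^i)\,q(x_t^j\mid x_{t-1}^i)} .
$$

Our proposal ignores the parent, so the stopped weights sum to the constant one, and (9) holds with $M_{t-1}$ in place of each mark. The likelihood estimate telescopes to $\prod_tN^{-1}\sum_ir_t(b_t+\epsilon_t^i)$, in both value and derivative. Its logarithm has bounded derivatives in $b$ and involves no discrete choices, so its gradient is unbiased.

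### A.4 The limit of many particles

We prove (3). Call a function of a path *admissible* if it is bounded by $Ce^{C|x|}$ in the Gaussian model, or bounded in the Cauchy model. Constants here may depend on $T$ and the data, and are locally uniform in $\phi$. The incremental weights and $\psi$ are admissible. The class is closed under products, under powers $|f|^p$ with $p\ge1$, and under integration of the last state against the proposal, which we write as $qf$.

Rescale the weights so that every $p(y_t\mid y_{1:t-1})$ is one. Let $P_t=p(x_{1:t}\mid y_{1:t})$ and

$$
\hat P_t(f)=\Big(\prod_{k\le t}W_k\Big)\sum_i\bar w_t^if(\tilde x_{1:t}^i),
$$

with $\hat P_0=P_0$ the unit mass on the empty path. For admissible $f$, put $f_t=\omega_t\,\pi(f\mid x_{1:t})$. This is the conditional expectation, under the proposal, of $f$ times the incremental weights from $t$ to $T$, so it is admissible. We have the martingale decomposition

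$$
\hat P_T(f)-\pi(f)=\sum_t\Delta_t(f),\qquad\Delta_t(f)=\frac{\hat P_{t-1}(1)}N\sum_if_t(\tilde x_{1:t}^i)-\hat P_{t-1}(qf_t).
$$

The lineages at time $t$ are conditionally independent and identically distributed. For $p\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$
\mathbb E|\Delta_t(f)|^p\le CN^{-p/2}\,\mathbb E\big[\hat P_{t-1}(1)^{p-1}\hat P_{t-1}(q|f_t|^p)\big].
$$

Induction on the horizon now shows that $\|\hat P_t(f)-P_t(f)\|_p=O(N^{-1/2})$ for all $t$, $p$ and admissible $f$. Consequently

$$
N\,\mathbb E[\Delta_t(f)\Delta_t(1)]=\mathbb E\big[\hat P_{t-1}(1)\hat P_{t-1}(q(f_t\omega_t))-\hat P_{t-1}(qf_t)\hat P_{t-1}(q\omega_t)\big]\to\pi(\omega_tf)-\pi(f). \tag{17}
$$

Taking $f=1$ and summing over $t$ proves the first limit in (3).

In both models $\pi(\psi)=0$, as the formulas for $\psi$ in Sections B.2 and B.3 show. Thus $\hat P_T(\psi)=\hat Z\hat g$ has mean zero. With $D=1-\hat Z$,

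$$
\hat g=\hat P_T(\psi)(1+D+D^2)+\hat gD^3 .
$$

In the Cauchy model $\hat g$ is bounded. In the Gaussian model $|\hat g|\le C(1+\max_{t,i}|\epsilon_t^i|)$, so $\|\hat g\|_2=O(\sqrt{\log N})$. Hölder's inequality gives

$$
\mathbb E\hat g=-\operatorname{Cov}(\hat P_T(\psi),\hat Z)+O(N^{-3/2}\sqrt{\log N}),
$$

and (17) proves the second limit.

## B Proofs

### B.1 Proof of Theorem 1

Take $K=4\alpha^{-2}$ and $N_0=\max(2,\alpha^{-2})$, with $\alpha$ from (14).

**Before training.** At $b=0$ we have $r_t=1$ for $t<T$ and $1/K\le r_T\le K$. Each $Y_t$ is then an average of $N$ conditionally independent variables of mean one, bounded above and below by positive constants. Hence

$$
\mathbb E[-\log Y_t]=\mathbb E[Y_t-1-\log Y_t]\le C\,\mathbb E(Y_t-1)^2\le C/N .
$$

**Thresholds.** Define $\xi_T=K/2$ and, going backward, define $\xi_t$ by $\Phi(\xi_t)=\alpha\min(N,\xi_{t+1})$. The inverse $\Phi^{-1}(z)$ equals $z^2$ for $z\le\sqrt N$, and equals $(Nz)^{2/3}\ge N$ otherwise. Since $\alpha N\ge\sqrt N$, induction gives

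$$
\xi_{T-k}\ge\min\big(N,\ \alpha^{-2}2^{2^k}\big).
$$

In particular $\xi_t\ge2$ for all $t$. For $t\le T_N$ we have $\xi_{t+1}\ge N$, and so

$$
\xi_t=\alpha^{2/3}N^{4/3}\ge N. \tag{18}
$$

**The iterates pass the thresholds.** For $t<T$ we have $|\hat g_t|\le1$. The martingale $\sum_n\gamma_n\big(\hat g_t^{(n)}-G_t^N(b^{(n)})\big)$ is therefore bounded in $L^2$ and converges almost surely. Fix an outcome on which it converges for all $t<T$. For any $\eta>0$, from some iteration on, all step sizes and all sums of consecutive martingale increments are smaller than $\eta$ in absolute value.

We show by backward induction that $X_t\ge\xi_t$ eventually. This always holds for $t=T$. Suppose that it holds for $t+1$, and consider the compact intervals

$$
\mathcal I'=\{b_t:X_t\le\xi_t\},\qquad\mathcal I=\{b_t:\Phi(X_t)\le\tfrac32\Phi(\xi_t)\}.
$$

Let $3\eta>0$ be the distance from $\mathcal I'$ to the complement of $\mathcal I$. By (14), there is $\delta>0$ such that at late iterations $G_t^N\ge\delta$ whenever $b_t\in\mathcal I$. Thus, if $n$ is large and the iterates $n,\dots,n'-1$ lie in $\mathcal I$,

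$$
b_t^{(n')}\ge b_t^{(n)}-\eta+\delta\sum_{k=n}^{n'-1}\gamma_k .
$$

After a late visit to $\mathcal I'$, the coordinate must therefore leave $\mathcal I$, and must do so on the right. Any later visit to $\mathcal I$ starts within $\eta$ of its right endpoint and stays within $2\eta$ of that endpoint until it exits on the right again. The coordinate never returns to $\mathcal I'$, which completes the induction.

For $t\le T_N$, (18) and $X_t=1+b_t^2/2$ now give $|b_t|\ge cN^{2/3}$. Lemma 1 and (9) give $\mathbb E\sum_i(\bar w_t^i)^2\ge cS_t\ge c$. Inserting (18) in (16) gives the bound on the gap.

**The iterates stay bounded.** By (15), there is $R\le C(N\log N)^{2/3}$ such that the drift points inward when $|b_t|\ge R$. Its magnitude is bounded below on bounded parts of that region. Take $\eta=1/2$. A late excursion above $R$ never exceeds its starting value by more than $\eta$. It therefore stays bounded, and it ends because $\sum\gamma_n=\infty$. Later excursions start below $R+\eta$ and stay below $R+2\eta$. The same argument applies below $-R$, so eventually $|b_t|\le R+1$. ∎

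### B.2 Proof of Theorem 2

Constants in this proof depend only on $\rho$ and $\tau$, unless indicated otherwise.

**The limiting field.** Write $\partial_t=\partial/\partial x_t$. The density $q_b(\tilde h_b(\epsilon))$ does not depend on $b$, so $\psi_k=\sum_{t\ge k}\rho^{t-k}\partial_t\log\pi$. Integration by parts in (3) gives

$$
G_k=\sum_{t\ge k}\rho^{t-k}R_t,\qquad R_t=\pi(\partial_t\omega_t)+\pi(\partial_t\omega_{t+1}),\qquad\omega_{T+1}=0. \tag{19}
$$

Let $\bar x_t$ and $v_t$ be the filtering mean and variance, let $\mu_t$ be the smoothing mean, and put $d_t=\bar x_t-\mu_t$. Fix $t\ge2$. Let $\Sigma$ be the covariance of $(x_{t-1},x_t)$ under $\pi$, and let $\Sigma'$ be its covariance under

$$
Q=p(x_{t-1}\mid y_{1:t-1})\,q_b(x_t\mid x_{t-1}).
$$

The matrix $\Sigma'$ is also the covariance of the pair given $y_{1:t-1}$, so $\Sigma\preceq\Sigma'$. It is bounded by the prior covariance, and the posterior precision of $x_{1:T}$ has norm at most $\tau^{-2}+4$. Hence the eigenvalues of $\Sigma$, $\Sigma'$ and $H=2\Sigma'-\Sigma$ lie in $[c,C]$.

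The mean of the pair under $Q$ exceeds its posterior mean by $\delta=(d_{t-1},\ \rho\bar x_{t-1}+b_t-\mu_t)$. With $\pi$ denoting the marginal of the pair, a Gaussian integral gives

$$
\chi_t=\int\frac{\pi^2}Q=c_t\exp(\delta^\top H^{-1}\delta),\qquad c_t=\frac{\det\Sigma'}{\sqrt{\det\Sigma\,\det H}}\in[1,C].
$$

Integrating by parts twice,

$$
\pi(\nabla\omega_t)=-\frac12\int\frac{\nabla(\pi^2)}Q=\frac12\int\pi^2\,\nabla\frac1Q=-\frac12\nabla_\delta\chi_t=-\chi_tH^{-1}\delta .
$$

Set

$$
u_t=(H^{-1}\delta)_2,\qquad z_t=d_{t-1}/H_{11},\qquad\kappa_t=H_{12}/H_{11}.
$$

Then $(H^{-1}\delta)_1=z_t-\kappa_tu_t$ and $\delta^\top H^{-1}\delta=H_{11}z_t^2+(\det H/H_{11})u_t^2$. In particular,

$$
e^{c(d_{t-1}^2+u_t^2)}\le\chi_t\le Ce^{C(d_{t-1}^2+u_t^2)}. \tag{20}
$$

For $t=1$ the same calculation is one-dimensional, with $d_0=0$.

The variable $u_t$ is an increasing affine function of $b_t$. Therefore $F_t:=\chi_tu_t=\frac12\chi_t'(b_t)$ is an increasing homeomorphism of $\mathbb R$. We have shown that $R_T=-F_T$ and $R_{t-1}=-F_{t-1}+\kappa_tF_t-\chi_tz_t$. Thus $G=0$ exactly when

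$$
F_T=0,\qquad F_{t-1}=\kappa_tF_t-\chi_tz_t. \tag{21}
$$

This is also (4), because $\partial_{t-1}\log\omega_t=\partial_{t-1}\log\{p(x_t\mid x_{t-1})/q_b(x_t\mid x_{t-1})\}=\rho b_t$.

By (19), $G_t$ is $-F_t(b_t)$ plus a smooth function of $b_{t+1:T}$. Hence $G$ is a homeomorphism of $\mathbb R^T$, with a unique zero $b^*$. Along $\dot b=G(b)$, once the later coordinates are known to converge, $b_t$ solves $\dot b_t=F_t(b_t^*)-F_t(b_t)+o(1)$. Monotonicity of $F_t$ then gives $b_t\to b_t^*$, so all coordinates converge by backward induction.

The map $G^N$ is continuous by dominated convergence. On a closed ball centered at $b^*$, $NG^N$ converges uniformly to $G$, which has Brouwer degree $\pm1$. So $G^N$ has a zero in the ball for large $N$, and uniform convergence forces all such zeros toward $b^*$.

**The coefficients.** Let $J_t$ be the precision of $p(y_{t+1:T}\mid x_t)$ as a function of $x_t$. Then $v_0=J_T=0$ and

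$$
\frac1{v_t}=\frac1{\tau^2}+\frac1{1+\rho^2v_{t-1}},\qquad J_{t-1}=\rho^2\frac{\tau^{-2}+J_t}{1+\tau^{-2}+J_t}.
$$

Both recursions are monotone and bounded, so they converge to their unique positive fixed points $v$ and $J$. We have $\Sigma_{11}=v_{t-1}/(1+v_{t-1}J_{t-1})$. The posterior regression coefficient of $x_t$ on $x_{t-1}$ is

$$
\frac{\Sigma_{12}}{\Sigma_{11}}=\frac{\rho}{1+\tau^{-2}+J_t}=\rho-\frac{J_{t-1}}\rho .
$$

Since $\Sigma'_{11}=v_{t-1}$ and $\Sigma'_{12}=\rho v_{t-1}$, it follows that

$$
\kappa_t=\rho+\frac{J_{t-1}}{\rho(1+2v_{t-1}J_{t-1})}\in[\rho,2\rho].
$$

For every $\eta>0$ there is thus a $t_0\ge2$, independent of $T$, with $|\kappa_t-\kappa|\le\eta$ for $t_0\le t\le T-t_0$.

**The data.** From now on the observations are drawn from the model. The scaled innovations $e_t=\bar x_t-\rho\bar x_{t-1}$ are independent centered Gaussians with variances in $[c,C]$. The smoothing recursion of Rauch et al. (1965) states that

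$$
\mu_{t-1}-\bar x_{t-1}=\ell_t(\mu_t-\rho\bar x_{t-1}),\qquad \ell_t=\frac{\rho v_{t-1}}{1+\rho^2v_{t-1}} .
$$

Equivalently,

$$
d_T=0,\qquad d_{t-1}=\ell_t(d_t-e_t). \tag{22}
$$

For $t\ge2$ we have $c\le\ell_t\le\rho$, because $c\le v_{t-1}\le(1-\rho^2)^{-1}$. Each $d_t$ is centered Gaussian with bounded variance. So, for a suitable $C_0$, the event

$$
\Omega_T=\{\max_td_t^2\le C_0\log T\}
$$

has probability tending to one.

**Before training.** At $b=0$, $\omega_t=\pi(x_t)/p(x_t\mid y_{1:t-1})$. Let $v^+$ and $v^-$ be the predictive and smoothing variances of $x_t$. The difference $D$ of the corresponding means has law $\mathcal N(0,v^+-v^-)$. Hence

$$
\mathbb E\chi_t=\frac{v^+}{\sqrt{v^-(2v^+-v^-)}}\ \mathbb E\exp\frac{D^2}{2v^+-v^-}=\frac{v^+}{v^-}\le C,
$$

which gives $\mathbb E\mathcal V(0)\le CT$.

**Upper bounds after training.** Evaluate all quantities at $b^*$ and fix $\eta\in(0,1)$. We distinguish the cases $|z_t|\le\eta|u_t|$ and $|u_t|<|z_t|/\eta$. By (20) and (21), there is $L=L(\eta)$ such that for every $t\ge2$,

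$$
|F_{t-1}-\kappa_tF_t|\le\eta|F_t|\qquad\text{or}\qquad\max(|F_t|,|F_{t-1}|)\le e^{L(1+d_{t-1}^2)}. \tag{23}
$$

On $\Omega_T$ the last bound is at most $T^{L'}$, for some $L'=L'(\eta)$. Starting from $F_T=0$, we obtain

$$
\max_t|F_t|\le T^{L'}\prod_{t\ge2}\max(1,\kappa_t+\eta)\le C(\eta)\,T^{L'}\max(1,\kappa+2\eta)^T .
$$

If $|u_t|\ge1$ then $\chi_t\le|F_t|$. Otherwise $\chi_t\le T^C$ on $\Omega_T$, by (20). For $\kappa<1$, choosing $\eta$ with $\kappa+2\eta<1$ proves part 2. For $\kappa>1$, letting $\eta\to0$ gives the upper bound in part 1.

**The lower bound after training.** Let $\kappa>1$ and choose $\eta$ with $\kappa_-:=\kappa-2\eta>1$. For $t_0\le t\le T-t_0$, (23) implies

$$
|F_t|>e^{L(1+d_{t-1}^2)}\quad\Longrightarrow\quad|F_{t-1}|\ge\kappa_-|F_t|. \tag{24}
$$

On $\Omega_T$, once $|F_t|$ exceeds $T^{L'}$, it therefore grows by a factor $\kappa_-$ at every step down to $t_0$. We show that, with probability tending to one, this level is reached at some $t\ge T-o(T)$.

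Choose $A$ with $A\log\kappa_->L'$ and put $n=\lceil A\log T\rceil$. With $c$ from (20), choose $\vartheta>0$ with $L\vartheta^2<c/2$. Let $M$ be a large constant. We reveal the chain (22) backward, noting that $F_t$ is a function of $d_{t:T}$ by (21). A *trial* starting at index $k$ reveals the next $2n+1$ values. With $t=k-n$, it succeeds if:

- $|d_t|\le2$;
- $M\le|d_{t-1}|\le M+1$ and $d_{t-1}F_t\le0$;
- $|d_j|\le\vartheta M$ for $j=t-2,\dots,t-n-1$.

In a successful trial the two terms of (21) at time $t$ do not cancel. For large $M$ this gives

$$
|F_{t-1}|\ge\chi_t|z_t|\ge e^{cM^2}>e^{L(1+\vartheta^2M^2)} .
$$

Applying (24) $n$ times yields $|F_{t-n-1}|\ge\kappa_-^n>T^{L'}$.

To bound the probability of success, condition on $d_{k:T}$ with $d_k^2\le C_0\log T$. By (22), $d_t$ is Gaussian with bounded variance, and its mean is at most $\rho^n|d_k|\le1$ in absolute value for large $T$. So the first condition has probability bounded below. The conditions on $d_{t-1}$ and $d_{t-2}$ then have probability at least a positive constant depending on $M$. Given the earlier conditions, each of the remaining $n-1$ has probability at least

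$$
\mathbb P\big(|\mathcal N(0,C)|\le(1-\rho)\vartheta M\big)\ge e^{-1/(4A)},
$$

provided $M$ is large enough. The trial thus succeeds with conditional probability at least $c'T^{-1/4}$, where $c'>0$ does not depend on $T$.

Run $\lfloor\sqrt T\rfloor$ consecutive trials starting at $T-t_0$. They occupy $O(\sqrt T\log T)$ steps. The probability that $\Omega_T$ holds and all trials fail is at most $(1-c'T^{-1/4})^{\lfloor\sqrt T\rfloor}$, which tends to zero. Hence $|F_{t_0}|\ge\kappa_-^{T-o(T)}$ with probability tending to one.

Finally, (20) gives $|F_t|\le C\chi_t\sqrt{\log\chi_t}$, and $\mathcal V\ge\chi_{t_0}-1$. Therefore $\mathcal V(b^*)\ge\kappa_-^{T-o(T)}$ with probability tending to one. Letting $\eta\to0$ proves part 1. ∎

### B.3 Proof of Theorem 3

Use the angles $\theta_t$ and the coefficients $X_t,X_t',X_t''$ of (5). The components of $\psi$ for $b_t$ and $\log\sigma_t$ are

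$$
-\sin\theta_t\qquad\text{and}\qquad1-(x_t-b_t)s(x_t)=\cos\theta_t+b_t\sin\theta_t .
$$

Under $\pi$ the angles are independent and uniform. Thus $G=0$ exactly when $\sum_k\omega_k$ is orthogonal to $\cos\theta_t$ and $\sin\theta_t$ for every $t$.

The filtering law at time $t<T$ is proportional to $\pi_t/\beta$, and $\pi_t(1/\beta)=I_0(2)$. Hence

$$
\omega_1=r_1,\qquad\omega_t=I_0(2)\,e^{2\sin\theta_{t-1}}\,r_t\quad(t\ge2).
$$

Put $k_1=1$ and $k_t=I_0(2)^2$ for $t\ge2$, so that $\chi_t=k_tX_t$. We have $X_t\ge1$, with equality only at $(b_t,\sigma_t)=(0,1)$. This proves the statement about the minimum of $\mathcal V$.

Only $\omega_t$ and $\omega_{t+1}$ depend on $\theta_t$. The averages of $e^{2\sin\theta}\cos\theta$ and $e^{2\sin\theta}\sin\theta$ are $0$ and $I_1(2)$. The orthogonality conditions therefore read $X_T'=X_T''=0$ and

$$
X_t'=0,\qquad\tfrac12k_tX_t''+I_0(2)I_1(2)\,X_{t+1}=0\qquad(t<T).
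$$

The map $(b,\sigma)\mapsto(X',X'')$ is a bijection onto $\mathbb R^2$. Its inverse is $\sigma=1/(X-X')$ and $b=-\sigma X''$, with $X=(1+X'^2+X''^2)^{1/2}$. So the conditions have exactly one solution, and it satisfies

$$
X_T=1,\qquad X_t^2=1+\kappa_0^2X_{t+1}^2\quad(2\le t<T),\qquad X_1^2=1+I_0(2)^4\kappa_0^2X_2^2 .
$$

Since $\kappa_0>1$, each $X_t$ lies between constant multiples of $\kappa_0^{T-t}$. Summing $k_tX_t-1$ over $t$ completes the proof. ∎
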